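# The computational cost of simulating from a black-box characteristic function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computing time needed to simulate from a multivariate characteristic function that is given as a black box, with error measured in Maximum Mean Discrepancy. The targets are arbitrary laws on $[-1,1]^d$, the kernels have bandwidth $d$, and the black box may be evaluated adaptively and to any precision. For the Laplace kernel, error $d^{-a}$ can be reached in time $\exp(d^{\min\{1,2a\}+o(1)})$, and under the randomized Exponential Time Hypothesis this exponent is optimal. For the Gaussian kernel the same upper bound holds, and the hypothesis excludes every exponent below $\min\{1,2a/3\}$. Accurate generative networks of polynomial size always exist, but under this hypothesis no training procedure finds them efficiently for every target.

KEYWORDS: Characteristic function, generative modeling, Maximum Mean Discrepancy, computational lower bound

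## 1 Introduction

A characteristic function determines its distribution, but Fourier inversion on a grid has a cost that is exponential in the dimension $d$. Brück [6] proposed to avoid inversion by training a generative network on a Maximum Mean Discrepancy (MMD) loss that uses only values of the characteristic function. A network of size polynomial in $d$ and $1/\varepsilon$ can approximate any target to MMD error $\varepsilon$ [23]. Under further assumptions, [6, Theorem 3.2] bounds the error of a global minimizer of the loss. The cost of finding that minimizer is not addressed. We ask how small the total cost can be made, by any architecture, loss or optimizer.

The closest earlier lower bounds concern moment matching. Deciding whether given pair correlations are feasible is NP-hard [20]. Kurkin, Molteni and Dunjko [16] and Crognaletti et al. [7] show that it is NP-hard to sample bit strings that approximately match a list of parity moments. In these results the algorithm sees only the list, and the hardness disappears when the whole characteristic function is available. Indeed, for a law on $\{0,1\}^d$, the probability of a prefix of length $j$ is a discrete Fourier sum of $j+1$ evaluations, so the coordinates can be simulated one after another; compare [24]. For larger alphabets, computing marginals from a generating function is #P-hard [1]. The hard laws of [1], however, are sums of independent vectors and are easy to simulate.

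The difficulty in our setting is that a reduction has to answer every question about the target, to any precision, without knowing the solution that the target encodes.

**Contribution:** For laws on $[-1,1]^d$ and the Laplace kernel with bandwidth $d$, we determine the optimal exponent of the running time at every polynomial accuracy, assuming the randomized Exponential Time Hypothesis. In particular, time $d^{O(1)}\exp(\varepsilon^{-2-o(1)})$ suffices, and the number $2$ cannot be lowered. For the Gaussian kernel we place the corresponding number between $2/3$ and $2$.

The main application suggested in [6] is to Lévy processes. Our lower bound also holds for compound Poisson laws with intensity one and jumps in $[0,(\log d)^2]^d$, so infinite divisibility does not remove the obstacle.

Section 2 describes the model, a sampler and the hard targets. Section 3 states the bounds and Section 4 discusses their scope. The proofs are in Appendices A and B.

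## 2 Construction of the sampler and of the hard targets

### 2.1 Kernels and simulation algorithms

Let $\mathcal P_d$ be the set of probability measures on $[-1,1]^d$. For a finite signed measure $\mu$, write $\Phi_\mu(\omega)=\int e^{i\omega^\top x}\mu(dx)$. We use the Laplace and Gaussian kernels

$$k_p(x,y)=\exp\big(-\|x-y\|_p^p/d\big),\qquad p\in\{1,2\}.$$

The bandwidth $d$ keeps them of order one on the cube. If $\mathcal H_p$ is the reproducing kernel Hilbert space of $k_p$ on $\mathbb R^d$, then

$$\operatorname{MMD}_p(P,Q)=\sup_{\|F\|_{\mathcal H_p}\le1}\int F\,d(P-Q)=\Big(\iint k_p\,d(P-Q)\,d(P-Q)\Big)^{1/2}.$$

A *simulation algorithm* is a probabilistic Turing machine with input $d$. It may repeatedly write down a frequency $\omega\in\mathbb Q^d$ and an integer $\ell\geq 0$ in unary. It then receives a point of $2^{-\ell-1}(\mathbb Z+i\mathbb Z)$ within distance $2^{-\ell}$ of $\Phi_P(\omega)$. Finally it outputs one vector $Y\in\mathbb Q^d$, which need not lie in the cube.

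The algorithm has *error $\varepsilon$* on a class of targets if the law of $Y$ is within $\operatorname{MMD}_p$ distance $\varepsilon$ of $P$, for every $P$ in the class and every admissible rounding. Its running time is its worst-case number of steps. Training a generator and evaluating it once is a simulation algorithm.

Throughout, $C$ denotes absolute constants and $\log$ is the natural logarithm.

### 2.2 Construction of the sampler

The sampler inverts the characteristic function in a few coordinates only. For an integer $M\geq 2$ and $0\le l<M$, put

$$a_l=-\pi+\frac{2\pi l}M,\qquad q_l(x)=\Big|\frac1M\sum_{s=0}^{M-1}e^{is(x-a_l)}\Big|^2 .$$

These Fejér weights sum to one. Given $X\sim P$, let $Z_1,\dots,Z_d$ be independent labels with $\mathbb P(Z_j=l\mid X)=q_l(X_j)$. For a set $J$ of coordinates,

$$\mathbb P(Z_j=l_j,\ j\in J)=\mathbb E\prod_{j\in J}q_{l_j}(X_j)\tag{1}$$

is a linear combination of $(2M-1)^{|J|}$ values of $\Phi_P$ at integer frequencies. The absolute values of its coefficients sum to at most one. Let $x_l\in[-1,1]$ be a rational number within $1/M$ of the point of $[-1,1]$ nearest to $a_l$.

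**Algorithm 1** (parameters $M$ and $L$).

1. Draw $\ell$ uniformly from $\{0,\dots,L-1\}$, and draw independent uniform indices $I=(I_1,\dots,I_\ell)$ from $\{1,\dots,d\}$.
2. Use (1) to compute the law of $(Z_I,Z_j)$ for every $j$.
3. Draw $Z_I$. Draw the other labels independently, each from its conditional law given $Z_I$.
4. Output $(x_{Z_1},\dots,x_{Z_d})$.

**Remark 1.** Conditioning on a few random coordinates to remove correlations is the pinning method of [18, 21]. We use the entropy argument for it found in [17].

### 2.3 Construction of the hard targets

We start from a zero-knowledge probabilistically checkable proof, stated precisely in Lemma 1. It turns a satisfiable formula into a quadratic polynomial $V\geq 0$ on $\{0,1\}^N$ and a random zero $B$ of $V$. Any point at which $V$ is small certifies satisfiability. Nevertheless, the marginals of $B$ up to order $N^{1-o(1)}$ can be sampled without a satisfying assignment.

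Flip each bit of $B$ independently with probability $\sigma$, and call the result $B'$. For $0<\lambda\le 1$ and independent uniform signs $s_j$, let $P_0$ be the law of the vector $X\in\mathbb R^{2N}$ given by

$$X_j=\lambda s_jB_j',\qquad X_{N+j}=\lambda s_j(1-B_j').$$

Put $\psi_j^\pm(\omega)=\frac12(\cos\lambda\omega_{N+j}\pm\cos\lambda\omega_j)$ and $\psi_S=\prod_{j\in S}\psi_j^-\prod_{j\notin S}\psi_j^+$. Given $B'$, the characteristic function of $X$ is $\prod_j(\psi_j^++(-1)^{B'_j}\psi_j^-)$. Moreover $|\psi_j^+|+|\psi_j^-|\le1$. With $\theta_S=\mathbb E(-1)^{\sum_{j\in S}B_j}$, it follows that

$$\Phi_{P_0}=\sum_{S\subseteq\{1,\dots,N\}}(1-2\sigma)^{|S|}\theta_S\,\psi_S,\qquad\sum_S|\psi_S|\le1.\tag{2}$$

The accessible marginals therefore determine $\Phi_{P_0}$ up to a uniformly small error.

This is not yet enough, because an algorithm may ask for more digits. We hide those digits behind a cloud of random atoms. Let $0<\kappa\le1/6$, let $T$ be an integer and put $K=T^{17}$. Let $\Pi$ be the law of $z^+-z$, where $z^+$ and $z$ are independent and uniform on $[-\frac14-3\kappa,\frac14+3\kappa]^{2N}$ and $[-\frac14,\frac14]^{2N}$, respectively. Draw independent $y_1,\dots,y_K\sim\Pi$ and independent standard normal $g_1,\dots,g_K$, with average $\bar g$. Set

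$$\nu=\sum_{i=1}^K\Big(\frac1K+\frac{g_i-\bar g}{K^2}\Big)\delta_{y_i}.\tag{3}$$

Outside an event of probability at most $2Ke^{-K^2/2}$, this is a probability measure on the cube. Up to repetition of coordinates, the hard target is $(1-1/T)P_0+\nu/T$. Lemma 2 shows that, in the presence of $\nu$, even exact adaptive evaluations cannot detect a uniformly small change of the characteristic function.

**Remark 2.** Zero-knowledge proofs of this kind go back to [14]; see also [10]. Park and Fan [19] obtain quasilinear length against a linear number of queries. We claim no novelty for Lemma 1 and prove it only to have the exact form we need. The passage from local privacy to privacy against parities appears in [9]. Gaussian perturbations on a sparse random support are used in [15] against non-adaptive linear measurements. The use of translation invariance to bound exponential sums independently of their frequencies is familiar from [5].

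## 3 Theoretical guarantees

The lower bound rests on the randomized Exponential Time Hypothesis. By the sparsification lemma [12], it can be stated in terms of the number of clauses.

**Assumption 1.** There is $c_0>0$ such that no randomized algorithm decides satisfiability of 3-CNF formulas with $n$ clauses in time $O(2^{c_0n})$ with error probability at most $1/3$.

**Theorem 3.1.** *Suppose that Assumption 1 holds. Let $p\in\{1,2\}$, $a>0$ and*

$$0<c<\min\Big\{1,\frac{2a}{2p-1}\Big\}.$$

*Then no simulation algorithm has, for all large $d$, running time at most $\exp(d^c)$ and $\operatorname{MMD}_p$ error $d^{-a}$ on $\mathcal P_d$. The same holds if $\mathcal P_d$ is replaced by the compound Poisson laws with intensity one and jumps in $[0,(\log d)^2]^d$.*

The upper bound needs no hypothesis.

**Theorem 3.2.** *Let $p\in\{1,2\}$ and $0<\varepsilon\le1/2$. With suitable $M$ and $L$, Algorithm 1 has $\operatorname{MMD}_p$ error $\varepsilon$ on $\mathcal P_d$ and running time at most*

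$$d^{C}\exp\Big(C\log(1/\varepsilon)\,\min\{d,\ \varepsilon^{-2}\log(1/\varepsilon)\}\Big).$$

Taking $\varepsilon=d^{-a}$ in Theorem 3.2 gives the first part of the following corollary. The second part is Theorem 3.1 with $a=p-1/2$.

**Corollary 3.3.** *Suppose that Assumption 1 holds.*

1. *For the Laplace kernel, the infimum of all $c$ for which error $d^{-a}$ on $\mathcal P_d$ is attainable in time $\exp(d^c)$ for large $d$ equals $\min\{1,2a\}$.*
2. *No algorithm with inputs $d$ and $\varepsilon$ attains error $\varepsilon$ on $\mathcal P_d$ in time $d^{O(1)}\exp(O(\varepsilon^{-\gamma}))$ if $\gamma<2$ for the Laplace kernel, or if $\gamma<2/3$ for the Gaussian kernel.*

**Remark 3.** The guarantee of [6] holds with high probability over the training. Theorem 3.1 also covers procedures that return a generator of error $d^{-a}$ with probability only $1/2$, as we note in its proof.

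## 4 Conclusion and Discussion

### 4.1 Conclusion

Under Assumption 1, a universal method cannot escape the exponential cost of Fourier inversion by measuring its error in MMD. On $\mathcal P_d$, time $\exp(d^c)$ with $c<1$ is already insufficient for error $d^{-1/2}$ with the Laplace kernel, and for error $d^{-3/2}$ with the Gaussian kernel. For the Laplace kernel, inversion in a random set of coordinates attains the optimal exponent at every polynomial accuracy.

### 4.2 Discussion

These are worst-case statements, and they are compatible with the experiments in [6]. They use the black-box model, since the cloud (3) has too many atoms to give $\Phi_P$ a short formula. We do not know whether the lower bound holds for characteristic functions given by short formulas. We have also not determined the exponent for the Gaussian kernel when $a<3/2$.

---

**SUPPLEMENTARY MATERIAL**

## A Proof of Theorem 3.1

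We use three lemmas, which are proved after the theorem.

**Lemma 1.** *There are integers $\Lambda=\Lambda(n)=n^{o(1)}$ and a polynomial-time map with the following properties. The map sends a 3-CNF formula $\varphi$ with $n$ clauses to a multilinear polynomial $V$ of degree at most two, with integer coefficients, in $N$ variables, where $n\le N\le\Lambda n$.*

1. *We have $V\ge0$ on $\{0,1\}^N$ and $V(0)\le\Lambda N$. For each variable, the absolute coefficients of the monomials containing it sum to at most $\Lambda$.*
2. *If $\varphi$ is unsatisfiable, then $V\ge n$ on $\{0,1\}^N$.*
3. *If $\varphi$ is satisfiable, there is a random $B\in\{0,1\}^N$ with $V(B)=0$. A polynomial-time algorithm, given only $\varphi$ and a set $S$ with $|S|\le n/\Lambda$, samples $(B_j)_{j\in S}$ exactly.*

**Lemma 2.** *Let $0<\kappa\le1/6$, let $T\ge e^{2\kappa N}$ exceed a suitable absolute constant, and let $\nu$ be as in (3). Let $\mu$ and $\Delta$ be fixed, finitely supported signed measures on $\mathbb R^{2N}$. Assume that $\Delta$ has total mass zero, is supported in $[-\kappa^2,\kappa^2]^{2N}$, and satisfies $\sup|\Phi_\Delta|\le T^{-40}$.*

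*Consider a randomized procedure that evaluates a function exactly at up to $T$ adaptively chosen points of a fixed set $\Omega\subset\mathbb R^{2N}$ with $|\Omega|\le2^T$. Its output laws on $\Phi_{\mu+\nu/T}$ and on $\Phi_{\mu+\Delta+\nu/T}$, averaged over $\nu$, have total variation distance at most $2/T$.*

For $d=2Nr$, let $\iota:\mathbb R^{2N}\to\mathbb R^d$ repeat each coordinate $r$ times. We call the $r$ copies of coordinate $j$ the $j$-th block. We say that $x\in\mathbb R^{2N}$ *encodes* $b\in\{0,1\}^N$ if $|x_j|=\lambda b_j$ and $|x_{N+j}|=\lambda(1-b_j)$ for all $j$.

**Lemma 3.** *Let $V$ be as in Lemma 1, let $p\in\{1,2\}$, and let $\lambda\in(0,1]$ be rational. There is a function $U:\mathbb R^d\to\mathbb R$, computable in polynomial time at rational points, with the following properties.*

1. *If $x$ encodes $b$, then $U(\iota x)=V(b)$.*
2. *We have $U\ge\min_{\{0,1\}^N}V-n/4$ on $\mathbb R^d$.*
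3. *Uniformly in $r$ and $\lambda$, the function $F=k_p(\cdot,0)(n/2-U)$ satisfies $\|F\|_{\mathcal H_p}\le N^{p+1/2+o(1)}\lambda^{-4}$, and $|U(x)|\le N^{O(1)}\lambda^{-4}(1+\|x\|_p^p/d)^2$.*

### Proof of Theorem 3.1

Suppose that an algorithm $\mathcal A$ contradicts the first assertion. Choose rational numbers $\beta\in(0,1)$ and $\delta>0$ with

$$c/\beta<1-\delta,\qquad a/\beta>p-\tfrac12+8\delta .$$

This is possible by the condition on $c$. Given a formula with a large number $n$ of clauses, apply Lemma 1 and put

$$r=\lceil N^{1/\beta-1}\rceil,\quad d=2Nr,\quad\kappa=\frac1{\lceil N^\delta\rceil},\quad\lambda=\kappa^2,\quad T=2^{\lceil3\kappa N\rceil},\quad\sigma=\frac1{20\Lambda^2}.$$

Then $T\ge e^{2\kappa N}$ and $\exp(d^c)\le\sqrt T$. Since $N=n^{1+o(1)}$, Lemma 3 gives

$$\|F\|_{\mathcal H_p}\,(d^{-a}+2/T)=o(n).\tag{4}$$

We show how to decide satisfiability in time $2^{o(n)}$.

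*Step 1: a substitute for $P_0$.* Let $D=\lceil21\sigma^{-1}\log T\rceil$. Then $D=n^{1-\delta+o(1)}\le n/\Lambda$. For each $S$ with $|S|\le D$, estimate $\theta_S$ by an average $\tilde\theta_S\in[-1,1]$ over $T^{84}$ runs of the sampler of Lemma 1. In particular, $\tilde\theta_\emptyset=1$. The formula

$$\Phi_{\tilde P}=\sum_{|S|\le D}(1-2\sigma)^{|S|}\tilde\theta_S\,\psi_S$$

defines a signed measure $\tilde P$ of total mass one on $\{0,\pm\lambda\}^{2N}$.

Suppose that $\varphi$ is satisfiable. By Hoeffding's inequality, all estimates have error at most $T^{-41}$, except with probability at most $2(N+1)^De^{-T^2/2}\le1/T$. Also $(1-2\sigma)^D\le T^{-42}$. Outside the exceptional event, (2) therefore gives

$$\sup|\Phi_{P_0}-\Phi_{\tilde P}|\le T^{-41}.\tag{5}$$

*Step 2: the decision procedure.* Draw $\nu$ independently. Run $\mathcal A$ in dimension $d$ for at most $\sqrt T$ steps, and answer its queries from the function

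$$\omega\mapsto\Phi_{(1-1/T)\tilde P+\nu/T}(\iota^\top\omega).$$

Round each real and imaginary part $x$ to $2^{-\ell-1}\lfloor2^{\ell+1}x+\zeta\rfloor$. Here the $\zeta$ are independent and uniform on $[0,1]$, and they are reused when a query is repeated. Accept if $\mathcal A$ outputs a vector $Y$ with $U(Y)<n/2$.

This can be done with finite precision. The frequencies and the requested precisions have $O(\sqrt T)$ digits. Generating the $y_i$, $g_i$ and $\zeta$ to $O(T)$ digits, and computing all values to within $2^{-T}$, thus reproduces every rounded answer except with probability $O(1/T)$. The total time is $(N+1)^DT^{O(1)}=2^{o(n)}$.

*Step 3: correctness.* If $\varphi$ is unsatisfiable, then $U\ge3n/4$ everywhere, and the procedure never accepts.

Let $\varphi$ be satisfiable, and fix estimates for which (5) holds. The possible frequencies form a fixed set of size $2^{O(\sqrt T)}$. Apply Lemma 2 with $\mu=(1-1/T)\tilde P$ and $\Delta=(1-1/T)(P_0-\tilde P)$. At a cost of $O(1/T)$ in the acceptance probability, we may assume that the answers come from

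$$P=\iota_\#\big((1-1/T)P_0+\nu/T\big),$$

and that $\nu$ is a probability measure. Fix such a $\nu$ and all the variables $\zeta$. Now $P\in\mathcal P_d$ and the rounding is admissible. Hence the output law $Q$ satisfies $\operatorname{MMD}_p(Q,\iota_\#P_0)\le d^{-a}+2/T$.

Flipping one bit changes $V$ by at most $\Lambda$, so $\mathbb EV(B')\le\sigma N\Lambda\le n/20$. On the cube, $e^{-1}\le k_p(\cdot,0)\le1$. Consequently

$$\int F\,d(\iota_\#P_0)\ge\frac n{2e}-\frac n{20}\ge\frac n8 ,$$

and (4) gives $\int F\,dQ\ge n/8-o(n)$. On the other hand, $F\le\frac{3n}4\mathbf 1\{U<n/2\}$ by Lemma 3. The procedure therefore accepts with probability at least $1/6-o(1)$. A constant number of repetitions contradicts Assumption 1.

In the situation of Remark 3, condition on successful training. By convexity of the MMD, the conditional output law has error $d^{-a}$. The acceptance probability is then at least $1/12-o(1)$, which suffices.

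*Step 4: compound Poisson targets.* Let $R=\lfloor(\log d)^2\rfloor-1$ and $z=(R,\dots,R)$. Before rounding, replace each value $\Phi(\omega)$ by $\exp(e^{i\omega^\top z}\Phi(\omega)-1)$. Accept if $U(Y-z)<n/2$. The running time, the unsatisfiable case and the application of Lemma 2 are unchanged. The target in Step 3 becomes the compound Poisson law $P^*$ with intensity one and jump law $P*\delta_z$.

Exactly one jump occurs with probability $1/e$. If the number of jumps is different from one, every coordinate of the sample minus $z$ has modulus at least $R-2$. At such points $|F|=o(1)$ uniformly, by the growth bound in Lemma 3. Hence $\int F(x-z)P^*(dx)\ge n/(8e)-o(n)$. Translations preserve $\|F\|_{\mathcal H_p}$, so the acceptance probability is at least $1/(6e)-o(1)$. ∎

### Proof of Lemma 1

The proof follows the "multiparty computation in the head" method [13]. It uses packed secret sharing [8], bivariate consistency checks [3] and recursive emulation of parties [11].

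Put $t=\lceil\sqrt{\log_2(3n)}\rceil$ and $h=2^t$, so that $3n\le h^t\le2^{O(t)}n$. Let $\mathbb F$ be the field with $16h$ elements, $H$ an additive subgroup of order $h$, and $E=\mathbb F\setminus H$. Note that $E+H=E$.

A *system over $H^j$* consists of unknown tables $v:H^j\to\mathbb F$, public tables $\rho:H^j\to\mathbb F$, and *checks*. A check has a list of *arguments* $v(u+\alpha)$, with fixed shifts $\alpha\in H^j$, and a list of equations. Each equation is a polynomial of degree at most four in the arguments and in values $\rho(u)$. The check holds if all its equations vanish for every $u\in H^j$. Its *size* is its total number of arguments, public tables and equations.

The *view* of a set of checks consists of the entire unknown tables that occur in them. In all our systems, each unknown table occurs in at least one and at most four arguments.

*The initial system.* We may assume that each clause has three literal occurrences. Identify the $3n$ occurrences with distinct points of $H^t$. Let $\tau_1$ cyclically permute the occurrences of each variable, and let $\tau_2$ cyclically permute those within each clause. Both fix the unused points. Let $\rho$ be the indicator of the used points, and let $\rho_i(u)$ be the value that makes the literal at $\tau_2^i(u)$ true. Then $\varphi$ is satisfiable if and only if some table $w$ satisfies

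$$w^2=w,\qquad w\circ\tau_1=w,\qquad\rho\,(w-\rho_0)(w\circ\tau_2-\rho_1)(w\circ\tau_2^2-\rho_2)=0 .$$

By Beneš routing [2], a permutation of $H^t\cong\mathbb F_2^{t^2}$ can be factored in polynomial time into $2t^2-1$ maps of the form $u\mapsto u+\rho'(u)\alpha$, with $\alpha$ fixed and $\rho'$ taking values in $\{0,1\}$. Composing a table $v$ with such a map is expressed by a new table $v'$ and the equation

$$v'(u)=v(u)+\rho'(u)\big(v(u+\alpha)-v(u)\big).$$

We obtain a system over $H^t$ with a single check, of size $O(t^2)$, which is solvable exactly when $\varphi$ is satisfiable.

*One step.* We turn a system over $H\times H^{j-1}$ into one over $H^{j-1}$. Let $\mathcal C_1$ be the space of polynomials of degree below $2h$. Let $\mathcal C_2$ be the space of those of degree below $8h$ that vanish on $H$. We identify these polynomials with their restrictions to $E$.

Replace each unknown table $v$ by tables $v_e$, $e\in E$, called its *shares*. For a public table $\rho$, let $\rho_e(u)$ be the value at $e$ of the polynomial of degree below $h$ that interpolates $\rho(\cdot,u)$.

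For each old check and each $u\in H^{j-1}$, we form functions on $E$, called *words*. An argument with shift $(\alpha_1,\alpha')$ gives the word $e\mapsto v_{e+\alpha_1}(u+\alpha')$, of type 1. Substituting these words and the $\rho_e(u)$ into an equation gives a word of type 2. After padding with zero words, arrange the words of each type in batches $(f_\xi)_{\xi\in H}$, in the same way for all $u$.

For each batch, introduce unknown tables $y_{e,e'}$ with $e,e'\in E$. Replace the old check by the following $2|E|$ checks.

- *Row check $e$:* for every batch, $e'\mapsto y_{e,e'}(u)$ is an element of $\mathcal C_1$ whose value at each $\xi\in H$ is $f_\xi(e)$.
- *Column check $e'$:* for every batch of type $i$, the function $e\mapsto y_{e,e'}(u)$ belongs to $\mathcal C_i$.

These conditions are linear in the $y_{e,e'}(u)$ and the $f_\xi(e)$, so their degree is at most four. A check of size $m$ produces checks of size $O(m+h)$. Each share occurs as often as its table did, and each $y_{e,e'}$ occurs twice.

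*The minimal number of failing checks grows by a factor of at least $h$.* Take any assignment of the new tables. If $(v_e(u))_e$ differs from an element of $\mathcal C_1$ in fewer than $h$ places, that element is unique, and we define $v(\cdot,u)$ as its restriction to $H$. Otherwise we put $v(\cdot,u)=0$.

Consider an old check for which fewer than $h$ new checks fail, and choose $2h$ of its column checks that hold. On every row $e$ that holds, Lagrange interpolation expresses $f_\xi(e)$ through these columns, with coefficients independent of $e$. Thus each word of type $i$ agrees with an element of $\mathcal C_i$ on those rows. In particular, the words of type 1 agree there with the shifted decoded polynomials.

Substitute these polynomials and the public interpolants into an old equation. The result has degree below $8h$ and agrees with an element of $\mathcal C_2$ at more than $14h$ points. It therefore vanishes on $H$, and the old check holds.

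*Random solutions.* Start from a solution of the old system. Independently for all $v$ and $u$, choose a uniform element of $\mathcal C_1$ extending $v(\cdot,u)$, and use its values as shares. Every word of type $i$ then lies in $\mathcal C_i$. Independently for each batch and each $u$, choose a uniform bivariate polynomial $G\in\mathcal C_i\otimes\mathcal C_1$ subject to $G(\cdot,\xi)=f_\xi$ for all $\xi\in H$. With $y_{e,e'}(u)=G(e,e')$, all new checks hold.

*The number of checks that can be simulated grows by a factor $h/4$.* Suppose that the view of any set of fewer than $D_0$ old checks can be sampled from $\varphi$ alone. Select fewer than $D_0h/4$ new checks. Call an old check *heavy* if at least $h/4$ of its new checks are selected.

There are fewer than $D_0$ heavy checks. Sample their view, and generate its shares and the $y$-tables of the heavy checks as above. Any other old table has fewer than $h$ shares in the selected checks. These shares are uniform, independently of the old solution and of the other tables' shares, so they can be sampled too.

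It remains to treat a batch of a check that is not heavy. Let $I$ and $J$ be its selected rows and columns. We claim that the law of $G$ on these rows and columns depends only on the values $f_\xi(e)$ with $e\in I$. Since $|J|<h$, there are $L_\xi\in\mathcal C_1$ that vanish on $J$ and equal the indicator of $\xi$ on $H$. If another batch $(f'_\xi)$ in $\mathcal C_i$ has the same values on $I$, then

$$G\mapsto G+\sum_{\xi\in H}(f'_\xi-f_\xi)\otimes L_\xi$$

is a bijection between the admissible polynomials for the two batches. It changes nothing on the selected rows and columns, which proves the claim.

The values on $I$ are determined by the shares already sampled. We may therefore interpolate any batch in $\mathcal C_i$ with these values and generate $G$ from it. The polynomials $G$ are independent given all shares, so this produces the correct joint law.

*Conclusion.* Start from $D_0=1$ and perform $t$ steps. The tables are now single field elements, and there are $(30h)^t$ checks of size $2^{O(t)}$. If $\varphi$ is unsatisfiable, at least $h^t\ge n$ checks always fail. If it is satisfiable, we have a random solution whose view on fewer than $(h/4)^t$ checks can be sampled in polynomial time.

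Write the field elements in binary. Compute each check by its own NAND circuit of size $2^{O(t)}$, with one new variable for each gate. For a gate with inputs $x,x'$ and output $z$, the standard penalty

$$xx'+(3-2x-2x')(1-z)$$

is zero if the gate is correct and at least one otherwise. Let $V$ be the multilinear form of the sum of all gate penalties and of $1-z$ over all output gates.

Each failing check contributes at least one to $V$. The random solution, with its correct gate values, is a zero $B$ of $V$. Each bit of $B$ is determined by the view of one check. All assertions follow with $\Lambda=2^{Ct}$. ∎

### Proof of Lemma 2

Put $m=2N$. For $\omega_1,\dots,\omega_T\in\Omega$, let $\mathcal V$ be the real span of $1$ and of all $\cos(\omega_j^\top x)$ and $\sin(\omega_j^\top x)$. This space is translation invariant and has dimension $q\le3T$. Write $\|f\|_*$ for the supremum of $|f|$ on $[-3\kappa,3\kappa]^m$.

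*Step 1: for every $f\in\mathcal V$,*

$$\Big|\int f\,d\Delta\Big|\le T^{-40}\sqrt{qT}\,\|f\|_* .\tag{6}$$

Let $A=[-\kappa,\kappa]^m$ and $A^+=[-\kappa-\kappa^2,\kappa+\kappa^2]^m$. The kernel $f(z-z')$ on $A^+\times A$ has rank at most $q$. Take its singular value decomposition

$$f(z-z')=\sum_{j\le q}s_ju_j(z)v_j(z'),$$

with $u_j$ orthonormal in $L^2(A^+)$ and $v_j$ orthonormal in $L^2(A)$. These functions can be chosen continuous, so the identity holds at every point. By the Cauchy–Schwarz inequality, $\sum_js_j\le(q|A||A^+|)^{1/2}\|f\|_*$.

If $x\in\operatorname{supp}\Delta$ and $z'\in A$, then $x+z'\in A^+$. Hence

$$|A|\int f\,d\Delta=\sum_js_j\int_Av_j(z')\int u_j(x+z')\,\Delta(dx)\,dz' .$$

Extend $u_j$ by zero. By Plancherel's theorem, the inner integral has $L^2$ norm at most $\sup|\Phi_\Delta|$. Since $|A^+|/|A|=(1+\kappa)^m\le T$, inequality (6) follows.

*Step 2: with probability at least $1-1/T$, simultaneously for all these spaces $\mathcal V$ and all $f\in\mathcal V$,*

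$$\|f\|_*\le q\max_i|f(y_i)|.\tag{7}$$

Fix $\mathcal V$, and let $z_1,\dots,z_{2q}$ be independent and uniform on $[-\frac14,\frac14]^m$. Consider the evaluation functionals at these points. Among them, choose a basis of their span with maximal absolute determinant. By Cramer's rule, each remaining functional is a combination of this basis with coefficients in $[-1,1]$. By exchangeability, with probability at least $1/2$, evaluation at $z_1$ is such a combination of at most $q$ of the others.

Let $x\in[-3\kappa,3\kappa]^m$ attain $\|f\|_*$. Apply this identity of functionals to $f(x+\cdot-z_1)\in\mathcal V$. With probability at least $1/2$, some $j\neq1$ satisfies $|f(x+z_j-z_1)|\ge\|f\|_*/q$. The law of $x+z_j-z_1$ is at most $(1+12\kappa)^m\Pi\le T^{12}\Pi$. A union bound gives

$$\Pi\big(|f|\ge\|f\|_*/q\big)\ge\frac1{4qT^{12}} .$$

For large $T$, one of the two sets $\{\pm f\ge\|f\|_*/q\}$ therefore has measure greater than $T^{-14}$.

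These sets belong to the class $\{\{g\ge0\}:g\in\mathcal V\}$, whose VC dimension is at most $q$. The $\epsilon$-net theorem [4] states that, for such a class, $K\ge8/\epsilon$ independent points miss some member of measure greater than $\epsilon$ with probability at most $2(2K+1)^q2^{-\epsilon K/2}$. For $\epsilon=T^{-14}$ this is $2^{-T^3/2+O(T\log T)}$. There are at most $2^{T^2}$ spaces $\mathcal V$, so (7) follows.

*Step 3: comparison of the answers.* Fix points $y_i$ satisfying (7), and fix the internal randomness of the procedure. Put $\langle f,f'\rangle_y=\sum_if(y_i)f'(y_i)$. By (7) and analyticity, this is an inner product on every $\mathcal V$. By (6) and (7),

$$\Big|\int f\,d\Delta\Big|\le T^{-37}\|f\|_y.\tag{8}$$

Each query reveals the integrals of a cosine and a sine. Apply Gram–Schmidt to these functions as they appear. Start with the constant function, whose integral is the same deterministic number in both experiments. A linearly dependent function yields an answer that is determined by the earlier ones, by the same rule in both experiments.

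Any other answer is equivalent, given the past, to the integral of a unit vector $f$ that is orthogonal to the constants and to all earlier functions. This integral is

$$\int f\,d\mu+T^{-35}\sum_ig_if(y_i)$$

in the first experiment, and it has the additional term $\int f\,d\Delta$ in the second. By orthogonality, $\sum_ig_if(y_i)$ is standard normal given the past, in both experiments.

By (8), each of the at most $2T$ steps contributes at most $T^{-4}/2$ to the Kullback–Leibler divergence of the transcripts. Pinsker's inequality bounds their total variation distance by $T^{-3/2}$. Adding the probability that (7) fails completes the proof. ∎

### Proof of Lemma 3

By Lemma 1, the squares of the non-constant coefficients of $V$ sum to at most $N\Lambda^2$.

*Laplace kernel.* Let $\eta(s)=\min\{1,|s|/\lambda\}$, and let $u_j(x)$ be the average of $\eta(x_i)$ over the $j$-th block. Put $U=V(u_1,\dots,u_N)$. Part 1 is immediate. Part 2 and the growth bound hold because a multilinear function on $[0,1]^N$ attains its extrema at vertices.

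The space $\mathcal H_1$ is the $d$-fold tensor power of the Sobolev space on $\mathbb R$ with squared norm $\frac1{2d}\int\phi^2+\frac d2\int(\phi')^2$. Let $\phi_0(s)=e^{-|s|/d}$ and $\phi_1=\phi_0\eta$. Then

$$\|\phi_0\|=1,\qquad\langle\phi_0,\phi_1\rangle=\phi_1(0)=0,\qquad\|\phi_1\|^2\le\tfrac32+2d/\lambda\le4d/\lambda .$$

The function $k_1(\cdot,0)\prod_{j\in S}u_j$ is an average of $r^{|S|}$ orthogonal tensor products of $\phi_0$ and $\phi_1$. Its squared norm is therefore at most $(8N/\lambda)^{|S|}$. Different sets $S$ give orthogonal functions, so

$$\|F\|_{\mathcal H_1}^2\le(n+\Lambda N)^2+N\Lambda^2(8N/\lambda)^2\le N^{3+o(1)}\lambda^{-2}.$$

*Gaussian kernel.* For $j\le2N$, let $\bar x_j$ be the mean of the $j$-th block, and let $u_j=(\bar x_j/\lambda)^2$. Put

$$U=V(u_1,\dots,u_N)+4\Lambda^3\sum_{j\le N}w_j,\qquad w_j=(u_j+u_{N+j}-1)^2+u_ju_{N+j}.$$

Part 1 is again immediate. The growth bound follows from $\bar x_j^2\le2N\|x\|_2^2/d$.

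For part 2, let $b_j$ be the bit nearest to $u_j$, and put $e_j=|u_j-b_j|$. If $u_j\le u_{N+j}$, then $e_j^2\le u_j^2\le w_j$. Otherwise $e_j\le|u_j+u_{N+j}-1|+u_{N+j}$, and so $e_j^2\le2w_j$. Expand $V$ around $b$ and use $\Lambda e_j\le1/(4\Lambda)+\Lambda^3e_j^2$. This gives

$$V(u)\ge V(b)-\Lambda\sum_j(e_j+e_j^2)\ge V(b)-\frac N{4\Lambda}-2\Lambda^3\sum_je_j^2 .$$

Hence $U\ge V(b)-n/4$.

The variables $\xi_j=\bar x_j/\sqrt N$ are coordinates of $\sqrt{2/d}\,x$ along orthonormal directions. The functions $k_2(\cdot,0)\xi^\alpha$, for multi-indices $\alpha$, are therefore orthogonal in $\mathcal H_2$, with squared norms $\alpha!$; see [22].

Now $u_j=N\xi_j^2/\lambda^2$, and $n/2-U$ is a polynomial of degree two in $u$. Its constant term has modulus at most $N^{1+o(1)}$, and the squares of its other coefficients sum to at most $N^{1+o(1)}$. Thus

$$\|F\|_{\mathcal H_2}^2\le N^{2+o(1)}+N^{1+o(1)}(N/\lambda^2)^4\le N^{5+o(1)}\lambda^{-8}.\qquad∎$$

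## B Proof of Theorem 3.2

Let $X'=(x_{Z_1},\dots,x_{Z_d})$, where the labels have their true joint law, and let $P'$ be the law of $X'$. For $|x|\le1$ we have $|x-a_l|\le\pi+1$, and hence $q_l(x)\le\min\{1,C(M|x-a_l|)^{-2}\}$. It follows that $\mathbb E|X_j'-X_j|\le C\log M/M$. Therefore

$$\operatorname{MMD}_p(P,P')^2\le2\,\mathbb E\big(1-k_p(X,X')\big)\le\frac{C\log M}M.\tag{9}$$

Let $J=(J_1,\dots,J_s)$ consist of independent uniform indices. Expanding the exponential gives

$$k_p(x,y)=\sum_{s\ge0}\frac{(-1)^s}{s!}\,\mathbb E_J\prod_{i\le s}|x_{J_i}-y_{J_i}|^p .$$

Write $\|\cdot\|_1$ for the total variation norm. For any $Q\in\mathcal P_d$, with marginals $Q_J$, we obtain

$$\operatorname{MMD}_p(P',Q)^2\le\sum_{s\ge1}\frac{4^s}{s!}\,\mathbb E_J\|P'_J-Q_J\|_1^2.\tag{10}$$

Let $Q^I$ be the output law of Algorithm 1 given $I$, and let $\mathsf H$ denote Shannon entropy. For fixed $I$ and $J$, the Kullback–Leibler divergence of the true law of $(Z_I,Z_J)$ from its law under the algorithm is at most

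$$\sum_{i\le s}\mathsf H(Z_{J_i}\mid Z_I)-\mathsf H(Z_J\mid Z_I).$$

Let $h_\ell\in[0,\log M]$ be the average of $\mathsf H(Z_{I_{\ell+1}}\mid Z_{I_1},\dots,Z_{I_\ell})$ over independent uniform indices. By the chain rule, the last display has mean $\sum_{i=0}^{s-1}(h_\ell-h_{\ell+i})$ for fixed $\ell$. Its average over $0\le\ell<L$ telescopes and is at most $s^2\log M/(2L)$. Pinsker's inequality and (10) give

$$\mathbb E_I\operatorname{MMD}_p(P',Q^I)^2\le\frac{\log M}L\sum_{s\ge1}\frac{4^ss^2}{s!}\le\frac{C\log M}L.\tag{11}$$

By convexity, the same bound holds for the unconditional output law. Choose $M=\lceil C\varepsilon^{-3}\rceil$ and $L=\lceil C\varepsilon^{-2}\log M\rceil$ with $C$ large. By (9) and (11), the error in exact arithmetic is at most $\varepsilon/2$.

The algorithm computes $d$ probability tables, each on at most $\min\{d,L\}$ distinct coordinates. Approximate each by a rational probability table with $\ell^1$ error at most $\varepsilon/(Cd)$, and perform each random draw to accuracy $\varepsilon/(C(d+L))$. An error in a joint table changes the conditional laws, on average, by at most twice that error. For large $C$, the output law therefore changes by at most $\varepsilon/2$ in total variation norm, and hence in MMD. By (1), the running time is $d^{O(1)}M^{O(\min\{d,L\})}$, which is the stated bound. ∎
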